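# Global Convergence of a Non-monotone Trust Region Technique with Capped Radius, without Boundedness Assumptions on the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for equality constrained trust region methods usually assume that the iterates stay in a set on which the constraints and all first derivatives are bounded. We remove this assumption for the non-monotone method of Wu and Zhou, after relaxing its linearized constraints in a standard way and capping its radius. We assume Lipschitz first derivatives, a constraint Jacobian of uniformly full rank, and bounded model Hessians. If the cap is constant and the objective, or its ℓ₂ penalty function, is bounded below, then the multipliers and penalty parameters stay bounded, the whole sequence of Kuhn-Tucker residuals tends to zero, and residual ε is reached within O(ε⁻²) accepted steps. If the cap tends to zero, however slowly, as the iterates move away, then a finite optimal value suffices for the residuals to have lower limit zero. Examples show that the cap cannot be omitted in the first result or replaced by an arbitrary constant in the second.

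**Keywords:** Non-monotone; Trust Region Methods; Equality Constraints; Unbounded Iterates; Global Convergence

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x)\quad \text{s.t.}\quad h(x)=0, \tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$, $1\le m\le n$, are continuously differentiable.

Trust region methods for (1) were developed in [2–6]. The non-monotone line search of Grippo et al. [7] later led to non-monotone versions of these methods (see [8–10]). Wu and Zhou [1] combined an augmented Lagrangian merit function with the reference value of Ahookhosh and Amini [11]. Their main theorem states that the Kuhn-Tucker residuals have lower limit zero.

That theorem assumes that all iterates and trial points lie in a convex set $\Omega$ on which $f$, $h$, their first two derivatives and $(\nabla h^T\nabla h)^{-1}$ are bounded. This is a hypothesis about the run. It never holds with $\Omega=R^n$, since a map whose Jacobian has uniformly full rank on $R^n$ is onto. Similar boundedness hypotheses are made in [4–6] and in recent analyses of sequential quadratic programming (SQP) such as [12,13]. A level set argument does not justify them, because the merit function can be unbounded below even when $f$ is strongly convex.

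The closest results we know that avoid such hypotheses rely on compactness. Solodov [14] treats a line search SQP method with a safeguard on the constraint violation, for convex bounded feasible sets satisfying Slater's condition. Goyens et al. [15] assume that a set $\{\|h\|\le r\}$ is compact and that the Jacobian has full rank on it, and they keep their iterates in that set.

In this paper the assumptions concern only the problem and quantities chosen by the user. We require Lipschitz first derivatives, uniformly full rank, bounded model Hessians and a cap on the radius. The feasible set may be nonconvex and unbounded, and $f$, $h$, $\nabla f$ and $\nabla h$ may all be unbounded. We prove the following.

- Let the cap be constant, and let $f+a\|h\|$ be bounded below for some $a\ge0$. Then the function values, multipliers and penalty parameters stay bounded, for every initial penalty parameter. The whole sequence of residuals tends to zero, and $O(\varepsilon^{-2})$ accepted steps suffice to reach residual $\varepsilon$ (Theorems 1 and 2).
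- Let the cap tend to zero with the distance reached from the starting point. Then the conclusion of [1] holds whenever (1) has a finite optimal value (Theorem 3).
- The first result fails without a cap, and the second can fail with a constant cap (Theorem 4).

To our knowledge these are the first such guarantees for trust region SQP with an augmented Lagrangian merit function. The main new step is Lemma 5, which bounds the next objective value by a convex combination of the current objective value and a shifted merit value. Dividing the merit function by the penalty parameter is a known device (see [16]). Our passage from the lower limit to the limit adapts the classical argument in [17, Section 6.4].

Section 2 states the algorithm, Section 3 contains the analysis and the examples, and Section 4 concludes.

## 2. Algorithm

Norms are Euclidean or spectral. Let $g=\nabla f$ and $A=\nabla h\in R^{n\times m}$. Where $A$ has full column rank, put

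$$A^\dagger=(A^TA)^{-1}A^T,\qquad P=I-AA^\dagger,\qquad \lambda=-A^\dagger g,\qquad p=Pg=g+A\lambda .$$

The Kuhn-Tucker residual is $\chi=\|h\|+\|p\|$. A subscript $k$ denotes evaluation at $x_k$. We also write $\varphi(u,\Delta)=u\min\{u,\Delta\}$.

Fix $\zeta\in(0,1)$. Given the radius $\Delta_k$, define

$$v_k=-(A_k^\dagger)^Th_k,\qquad \alpha_k=\min\{1,\zeta\Delta_k/\|v_k\|\},\qquad \hat d_k=\alpha_kv_k,$$

with $\alpha_k=1$ if $v_k=0$. For a symmetric matrix $B_k$, the sub-problem is

$$\min_d\ q_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \alpha_kh_k+A_k^Td=0,\quad \|d\|\le\Delta_k . \tag{2}$$

The trial step $d_k$ is any feasible point of (2) such that

$$q_k(\hat d_k)-q_k(d_k)\ge\kappa\,\varphi\big(\|P_k(g_k+B_k\hat d_k)\|,\Delta_k\big), \tag{3}$$

where $\kappa>0$ is fixed. If $\|B_k\|\le b$, the usual Cauchy point estimate shows that an exact solution satisfies (3) with $\kappa=\frac12\min\{1/b,\sqrt{1-\zeta^2}\}$.

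The merit function is

$$\Phi(x,\sigma)=f(x)+\lambda(x)^Th(x)+\sigma\|h(x)\|^2,$$

and $\Phi_k=\Phi(x_k,\sigma_k)$. The reference value is

$$R_k=\eta_k\max_{0\le j\le m(k)}\Phi_{k-j}+(1-\eta_k)\Phi_k,$$

where $0\le\eta_k\le\eta_{\max}<1$ and $0\le m(k)\le\min\{k,N\}$. With $\lambda_k^+=\lambda(x_k+d_k)$, let

$$V_k=\|h_k\|^2-\|h_k+A_k^Td_k\|^2,$$

$$Q_k=-p_k^Td_k-\tfrac12d_k^TB_kd_k-(\lambda_k^+-\lambda_k)^T(h_k+A_k^Td_k).$$

The predicted reduction and the ratio are

$$Pred_k=Q_k+\sigma_kV_k,\qquad \rho_k=\frac{R_k-\Phi(x_k+d_k,\sigma_k)}{Pred_k}.$$

Finally, let $D:[0,\infty)\to(0,\infty)$ be nonincreasing, and put

$$\Delta_{\max}=D(0),\qquad D_k=D\Big(\max_{j\le k}\|x_j-x_0\|\Big).$$

We call the cap *constant* if $D\equiv\Delta_{\max}$, and *vanishing* if $D(t)\to0$ as $t\to\infty$. On a bounded run, even a vanishing cap stays away from zero.

**Algorithm 1**

**Step 1** Choose $x_0$, $\Delta_0\in(0,\Delta_{\max}]$, $\sigma_{-1}>0$, $\beta>0$, $0<\mu_1\le\mu_2<1$ and $0<\gamma_1\le\gamma_2<1$. Set $k=0$.

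**Step 2** If $\chi_k=0$, stop.

**Step 3** Choose $B_k$ and compute $d_k$. If $Q_k+\frac12\sigma_{k-1}V_k\ge0$, set $\sigma_k=\sigma_{k-1}$. Otherwise set $\sigma_k=\beta-2Q_k/V_k$.

**Step 4** If $\rho_k\ge\mu_1$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

**Step 5** Set $\Delta_{k+1}=\min\{\Delta^+,D_{k+1}\}$, where

$$\Delta^+\in\begin{cases}[\Delta_k,\infty),&\rho_k\ge\mu_2,\\ [\gamma_2\Delta_k,\Delta_k],&\mu_1\le\rho_k<\mu_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\mu_1.\end{cases}$$

**Step 6** Increase $k$ by one and go to Step 2.

The merit function, penalty update and acceptance test are those of [1], with the sign of $\lambda$ chosen to agree with the merit function. Besides allowing inexact steps, we have made two changes. The sub-problem in [1] has $\alpha_k=1$ and can be infeasible, so we use the relaxation of [2,3]. We have also added the cap, which Theorem 4 shows to be needed.

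## 3. Convergence Analysis

**Assumptions**

**(H1)** $g$ and $A$ are Lipschitz continuous on $R^n$ with constant $L>0$.

**(H2)** For some $s\in(0,1]$ and $r\in(0,\infty]$, the smallest singular value of $A$ is at least $s$ on $T=\{x:\|h(x)\|\le r\}$. If $r<\infty$, we also require $x_0\in T$, $L\Delta_{\max}\le2\zeta s$ and $L\Delta_{\max}^2\le2r$.

**(H3)** The matrices are chosen with $\|B_k\|\le b$, where $b>0$.

These are in force unless stated otherwise. The next assumption is used only where it is named.

**(H4)** One of the following holds:

(a) $f+a\|h\|$ is bounded below on $R^n$ for some $a\ge0$;

(b) $A$ is bounded on $R^n$, and $f+\tau\|h\|^2$ is bounded below on $R^n$ for every $\tau>0$.

For example, $h(u,y)=y-\phi(u)$ with $\nabla\phi$ Lipschitz satisfies (H2) with $s=1$ and $r=\infty$, so that $x_0$ and $\Delta_{\max}$ are arbitrary. A quadric $h(x)=x^TJx-1$, with $J$ symmetric, nonsingular and not negative definite, satisfies the rank condition with $r=1/2$.

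We suppose that the algorithm does not stop. Let $S$ be the set of iterations at which the step is accepted, and put

$$G=1+\|\lambda\|+\|p\|,\qquad e_k=(\sigma_k-\sigma_{k-1})\|h_k\|^2 .$$

The letters $c,c_1,c_2,\dots$ denote positive constants that depend only on the problem, $x_0$ and the parameters. The value of $c$ may change from line to line.

**Lemma 1.** All iterates and trial points lie in $T$, and

$$h(x_k+d_k)=(1-\alpha_k)h_k+w_k,\qquad \|w_k\|\le\tfrac L2\|d_k\|^2, \tag{4}$$

$$\Delta_k\le\frac{\alpha_k\|h_k\|}{\zeta s}\quad\text{if }\alpha_k<1, \tag{5}$$

$$\|h(x_k+d_k)\|\le\max\{\|h_k\|-\zeta s\Delta_k,0\}+\tfrac L2\Delta_k^2 . \tag{6}$$

Moreover, every $x\in T$ is within distance $\|h(x)\|/s$ of a feasible point.

**Proof.** Suppose that $x_k\in T$. Then (4) follows from (H1). If $\alpha_k<1$, then $\zeta\Delta_k=\alpha_k\|v_k\|\le\alpha_k\|h_k\|/s$, which is (5). Together they give (6). For $r<\infty$, the right side of (6) is at most $\max\{\|h_k\|,L\Delta_{\max}^2/2\}\le r$. The first assertion follows by induction.

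For the last assertion, solve $\dot y=-(A(y)^\dagger)^Th(x)$ with $y(0)=x$. Along the solution, $h(y(t))=(1-t)h(x)$. For $t\le1$ the solution therefore stays in $T$ and has speed at most $\|h(x)\|/s$. It remains in a compact subset of the open set where $A$ has full rank, so it exists up to $t=1$. The point $y(1)$ is feasible. ∎

**Lemma 2.** We have $\|\lambda_k^+-\lambda_k\|+\|p(x_k+d_k)-p_k\|\le c_1G_k\|d_k\|$.

**Proof.** Drop the index, and let a prime denote evaluation at $x+d$. Put $y=g'+A'\lambda$. Then

$$\lambda'-\lambda=-A'^\dagger y,\qquad p'=P'y,\qquad \|y-p\|\le L(1+\|\lambda\|)\|d\|.$$

Since $A^Tp=0$, we have $\|A'^Tp\|\le L\|p\|\|d\|$. Hence

$$\|A'^\dagger p\|\le L\|p\|\|d\|/s^2,\qquad \|P'p-p\|\le L\|p\|\|d\|/s .$$

The result follows from $\|A'^\dagger\|\le1/s$ and $\|P'\|\le1$. ∎

**Lemma 3.** Step 3 is well defined, $\{\sigma_k\}$ is nondecreasing, and

$$Pred_k\ge\tfrac12\sigma_kV_k,\qquad \sigma_k\le c_2\max_{j\le k}G_j, \tag{7}$$

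$$\varphi(\chi_k,\Delta_k)\le c_2G_k\,Pred_k . \tag{8}$$

If $\alpha_k=1$, then (8) holds with $1$ in place of $G_k$.

**Proof.** We drop the index. Since $p^Td=g^T(d-\hat d)$,

$$Q=q(\hat d)-q(d)-\tfrac12\hat d^TB\hat d-(1-\alpha)(\lambda^+-\lambda)^Th . \tag{9}$$

We have $V=\alpha(2-\alpha)\|h\|^2\ge\alpha\|h\|^2$. With (5), this gives

$$\|\hat d\|^2\le\frac V{s^2},\qquad (1-\alpha)\|d\|\|h\|\le\frac V{\zeta s},\qquad \varphi(\|h\|,\Delta)\le\frac V{\zeta s}. \tag{10}$$

The function $\varphi$ is nondecreasing in $u\ge0$, and $\varphi(u+u',\Delta)\le4\varphi(u,\Delta)+4\varphi(u',\Delta)$. Thus

$$\varphi(\|p\|,\Delta)\le4\varphi(\|P(g+B\hat d)\|,\Delta)+4b^2\|\hat d\|^2 .$$

Now (3), (9), (10) and Lemma 2 yield

$$Q\ge\tfrac\kappa4\varphi(\|p\|,\Delta)-cGV . \tag{11}$$

The factor $G$ comes only from the last term of (9), which vanishes when $\alpha=1$.

If $V=0$, then $Q\ge0$ and the penalty parameter is unchanged. When it is changed,

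$$\sigma_{k-1}+\beta<\sigma_k\le\beta+2cG_k .$$

In both cases $Q_k+\frac12\sigma_kV_k\ge0$. This proves (7). Finally, $Q\le Pred$ and $V\le2Pred/\sigma_{-1}$, so (8) follows from (10) and (11). In particular $Pred_k>0$. ∎

**Lemma 4.** With $\omega=1-\eta_{\max}$,

$$\mu_1\omega^N\sum_{j\in S,\ j<k}Pred_j\le\Phi_0-\Phi_k+\sum_{j=1}^ke_j . \tag{12}$$

**Proof.** Let $\delta_k=\mu_1Pred_k$ for $k\in S$ and $\delta_k=0$ otherwise. In both cases $\Phi_{k+1}\le R_k-\delta_k+e_{k+1}$. Put $\Psi_k=\Phi_k-\sum_{j=1}^ke_j$. Since $e_j\ge0$,

$$\Psi_{k+1}\le(1-\omega)\max_{k-N\le j\le k}\Psi_j+\omega\Psi_k-\delta_k, \tag{13}$$

where negative indices are omitted. We claim that

$$\Psi_k\le\Psi_0-\sum_{i<k}\omega^{\min\{k-1-i,N\}}\delta_i .$$

This is clear for $k=0$. Suppose that it holds up to $k$, and put $Y=\Psi_0-\omega^N\sum_{i<k-N}\delta_i$. The maximum in (13) is at most $Y$, and

$$\Psi_k\le Y-\sum_{k-N\le i<k}\omega^{k-1-i}\delta_i .$$

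Hence $\Psi_{k+1}\le Y-\sum_{k-N\le i\le k}\omega^{k-i}\delta_i$, which is the claim for $k+1$. The claim implies (12). ∎

Lemma 4 is useful only once $\Phi_k$ is bounded from below and the $e_j$ are controlled. The next lemma is the key to both, and it needs no lower bound on $f$.

**Lemma 5.** For all $k$,

$$f(x_k+d_k)\le(1-\alpha_k)f_k+\alpha_k\big(\Phi(x_k,\sigma_{k-1})+c_3\big). \tag{14}$$

**Proof.** By (3), $q_k(d_k)\le q_k(\hat d_k)$, so $g_k^Td_k\le g_k^T\hat d_k+b\Delta_k^2$. Also $g_k^T\hat d_k=\alpha_k\lambda_k^Th_k$. With $b'=b+L/2$, we obtain

$$f(x_k+d_k)\le f_k+\alpha_k\lambda_k^Th_k+b'\Delta_k^2 .$$

Using $\Delta_k\le\Delta_{\max}$, and (5) when $\alpha_k<1$, we get

$$b'\Delta_k^2\le\alpha_k\Big(b'\Delta_{\max}^2+\frac{b'\Delta_{\max}}{\zeta s}\|h_k\|\Big)\le\alpha_k\big(c_3+\sigma_{-1}\|h_k\|^2\big),$$

where

$$c_3=b'\Delta_{\max}^2+\frac{(b'\Delta_{\max})^2}{4\sigma_{-1}\zeta^2s^2}.$$

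Since $\lambda_k^Th_k+\sigma_{-1}\|h_k\|^2\le\Phi(x_k,\sigma_{k-1})-f_k$, (14) follows. ∎

**Lemma 6.** Under (H4) there is $K>0$ with the following property. For every $\tau\in(0,1]$ there is $C_\tau$ such that

$$G(x)^2\le K\big(f(x)+\tau\|h(x)\|^2+C_\tau\big)\qquad\text{for all }x\in T. \tag{15}$$

**Proof.** We treat the two alternatives separately.

*Case (a).* Enlarging $a$, we may assume that $f\ge-a(1+\|h\|)$ everywhere. Put

$$Z=(\|p\|^2+\|\lambda\|^2)^{1/2},\qquad t=\frac{s^2}{(1+a)L},\qquad d=t\big((A^\dagger)^T\lambda-p\big).$$

Then $g^Td=-tZ^2$, $A^Td=t\lambda$ and $\|d\|\le tZ/s$. By (H1),

$$0\le f(x+d)+a+a\|h(x+d)\|\le f(x)+a+a\|h(x)\|+atZ-\tfrac t2Z^2 .$$

Now use $atZ\le tZ^2/4+a^2t$, $a\|h\|\le\tau\|h\|^2+a^2/(4\tau)$ and $G^2\le3(1+Z^2)$. This gives (15) with $K=12/t$.

*Case (b).* Let $\|A\|\le a$ everywhere, and put $t=1/(L+2a^2)$ and $d=-tg$. Then

$$\inf\big(f+\tfrac\tau2\|h\|^2\big)\le f(x+d)+\tfrac\tau2\|h(x+d)\|^2\le f(x)+\tau\|h(x)\|^2-\tfrac t2\|g\|^2 .$$

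Since $G\le1+2\|g\|/s$ and $t$ does not depend on $\tau$, (15) follows. ∎

**Lemma 7.** Suppose that $|f_k|$, $\|h_k\|$ and $G_k$ are at most $C_0$, and that $D_k\ge D_*>0$, for all $k$. Then $\chi_k\to0$. For $\varepsilon\in(0,1]$, at most $c\varepsilon^{-2}$ steps are accepted before the first $k$ with $\chi_k\le\varepsilon$. In this lemma the constants may also depend on $C_0$ and $D_*$.

**Proof.** By (7), $\{\sigma_k\}$ is bounded. Hence $\{\Phi_k\}$ is bounded and $\sum e_k\le c$. Lemmas 3 and 4 give

$$\sum_{k\in S}Pred_k\le c,\qquad \varphi(\chi_k,\Delta_k)\le c\,Pred_k . \tag{16}$$

From the definitions and (4),

$$\begin{aligned}Pred_k-\big(\Phi_k-\Phi(x_k+d_k,\sigma_k)\big)={}&f(x_k+d_k)-f_k-q_k(d_k)+(\lambda_k^+)^Tw_k\\&+\sigma_k\big(2(1-\alpha_k)h_k^Tw_k+\|w_k\|^2\big).\end{aligned}$$

By Lemma 2 and the cap, $\lambda_k^+$ is bounded, so the right side is at most $c\Delta_k^2$. Since $R_k\ge\Phi_k$, there is a constant $\delta>0$ such that $\Delta_k\le\delta\chi_k$ implies $\rho_k\ge\mu_2$. Step 5 then shows that, if $\chi_j>\varepsilon$ for $i\le j<k$,

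$$\Delta_k\ge\min\{\Delta_i,D_*,\gamma_1\delta\varepsilon\}. \tag{17}$$

Suppose that $\chi_k>\varepsilon$ for all $k\ge i$. By (16) and (17), $S$ is finite. But then $\Delta_k\to0$, contrary to (17). Thus $\liminf\chi_k=0$.

Taking $i=0$, we see that each step accepted before the residual reaches $\varepsilon$ satisfies $\varepsilon^2\le c\,Pred_k$. With (16), this proves the bound on the number of such steps.

It remains to prove that the limit exists. Put $\psi_k=\|h_k\|^2+\|p_k\|$. For $k\in S$, (4) and Lemma 2 give

$$\psi_k-\psi_{k+1}\le V_k+2\|h_k\|\|w_k\|+c_1G_k\|d_k\|\le V_k+c\Delta_k .$$

If $\psi_k\ge\varepsilon$, then $\chi_k\ge\varepsilon/C_0$. By (7), (16) and $\Delta_k\le\Delta_{\max}$, there is a constant $c_\varepsilon$ such that

$$\psi_k-\psi_{k+1}\le c_\varepsilon Pred_k\qquad\text{whenever }k\in S\text{ and }\psi_k\ge\varepsilon .$$

For any $i$, let $j\ge i$ be the first index with $\psi_j<\varepsilon$. It exists because $\liminf\chi_k=0$. Rejected steps leave $\psi_k$ unchanged, so summing from $i$ to $j-1$ gives

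$$\psi_i\le\varepsilon+c_\varepsilon\sum_{k\in S,\ k\ge i}Pred_k .$$

By (16), $\limsup\psi_i\le\varepsilon$. As $\varepsilon$ is arbitrary, $\psi_k\to0$ and hence $\chi_k\to0$. ∎

The proof of Lemma 7 uses the Lipschitz and rank conditions only on a convex set containing the iterates and trial points. With a constant cap, it therefore also applies under the hypotheses of [1]. We now show that the bounds it requires need not be assumed.

**Theorem 1.** Under (H1)–(H4), with any cap, the sequences $|f_k|$, $\|h_k\|$, $\|\lambda_k\|$, $\|p_k\|$ and $\sigma_k$ are bounded by a constant that depends only on the problem, $x_0$ and the parameters. The penalty parameter changes finitely often.

**Proof.** Take $K$ from Lemma 6 and fix $\tau\in(0,1]$ with

$$\tau(1+K/\sigma_{-1})\le\sigma_{-1}/4 . \tag{18}$$

Adding a constant to $f$ does not change the algorithm, so we may assume that $C_\tau=0$. Then $F=f+\tau\|h\|^2$ satisfies $G^2\le KF$ on $T$. For $k\ge-1$, put

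$$M_k=c_3+\max\{1,f_0,\Phi(x_0,\sigma_{-1}),\Phi_0,\dots,\Phi_k\}.$$

We first show that, for all $k\ge0$,

$$\Phi(x_k,\sigma_{k-1})+c_3\le M_{k-1},\qquad f_k\le M_{k-1},\qquad M_k\le M_{k-1}+e_k . \tag{19}$$

The first inequality holds by definition for $k=0$. For $k\ge1$ it follows from

$$\Phi(x_k,\sigma_{k-1})\le R_{k-1}\le\max_{j<k}\Phi_j .$$

The second follows from the first by induction, using (14). The third follows from the first and $\Phi_k=\Phi(x_k,\sigma_{k-1})+e_k$.

Next we bound the constraint violation. By (19) and $\|\lambda_k\|^2\le KF_k$,

$$\sigma_{k-1}\|h_k\|^2\le M_{k-1}-F_k+\tau\|h_k\|^2+\sqrt{KF_k}\,\|h_k\| . \tag{20}$$

We estimate the last term in two ways. First, it is at most $KF_k/\sigma_{-1}+\sigma_{-1}\|h_k\|^2/4$, and (19) gives $0\le F_k\le M_{k-1}+\tau\|h_k\|^2$. By (18), the right side of (20) is then at most

$$(1+K/\sigma_{-1})M_{k-1}+\tfrac12\sigma_{-1}\|h_k\|^2 .$$

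Writing $u_k=M_k/\sigma_k$, we obtain

$$\|h_k\|^2\le c_4u_{k-1},\qquad c_4=2(1+K/\sigma_{-1}). \tag{21}$$

Second, the last term of (20) is at most $F_k+K\|h_k\|^2/4$. Together with (21), this gives

$$\|h_k\|^2\le u_{k-1}\Big(1+\frac{c_5}{\sigma_{k-1}}\Big),\qquad c_5=(\tau+K/4)c_4 . \tag{22}$$

Insert (22) in $M_k\le M_{k-1}+(\sigma_k-\sigma_{k-1})\|h_k\|^2$ and divide by $\sigma_k$. The result is

$$u_k\le u_{k-1}\Big[1+c_5\Big(\frac1{\sigma_{k-1}}-\frac1{\sigma_k}\Big)\Big].$$

The differences are nonnegative and telescope. Hence

$$u_k\le U:=u_{-1}\exp(c_5/\sigma_{-1})\qquad\text{for all }k\ge-1 .$$

By (21), $\|h_k\|^2\le c_4U$. For $j\le k$, it follows that

$$G_j^2\le K\big(M_{j-1}+\tau\|h_j\|^2\big)\le KU(\sigma_k+c_4).$$

Now (7) gives $\sigma_k^2\le c_2^2KU(\sigma_k+c_4)$, which bounds $\sigma_k$. This in turn bounds $G_k$ and $M_k$, and $-\tau\|h_k\|^2\le f_k\le M_{k-1}$ bounds $|f_k|$. Each change of the penalty parameter exceeds $\beta$, so there are finitely many. ∎

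**Theorem 2.** Assume (H1)–(H4) and let the cap be constant. Then

$$\lim_{k\to\infty}\big(\|h_k\|+\|P_kg_k\|\big)=0,$$

and every accumulation point is a Kuhn-Tucker point. Moreover:

(i) For $\varepsilon\in(0,1]$, at most $c\varepsilon^{-2}$ steps are accepted before the first $k$ with $\chi_k\le\varepsilon$. If $\Delta_{k+1}\le\gamma_3\Delta_k$ for a fixed $\gamma_3\ge1$ and all $k$, a bound of the same form holds for the total number of iterations.

(ii) If $\{x:f(x)\le t,\ \|h(x)\|\le t\}$ is bounded for every $t$, then $\{x_k\}$ is bounded.

**Proof.** Theorem 1 supplies the hypotheses of Lemma 7, with $D_*=\Delta_{\max}$. This gives the limit and the first part of (i). Accumulation points are Kuhn-Tucker points because $T$ is closed and $\chi$ is continuous on $T$.

Suppose that $k_1$ steps are accepted and $k_2$ are rejected before the residual reaches $\varepsilon$. By (17),

$$\min\{\Delta_0,\gamma_1\delta\varepsilon\}\le\Delta_0\gamma_3^{k_1}\gamma_2^{k_2}.$$

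Thus $k_2\le c(1+k_1+\log(1/\varepsilon))$, which completes (i). Part (ii) follows directly from Theorem 1. ∎

For twice differentiable data, the exact Hessian of the Lagrangian has norm at most $LG_k$, so it is not known in advance to satisfy (H3). It is covered when the cap is small.

**Corollary 1.** Assume (H1), (H2) and (H4). Let the cap be constant with $L\Delta_{\max}\le2\zeta s$, let $\|B_k\|\le bG_k$, and let (2) be solved exactly. Then the conclusions of Theorems 1 and 2 hold.

**Proof.** Lemmas 1, 2 and 6 do not use (H3). By (6),

$$\|h_k\|\le H:=\max\{\|h_0\|,L\Delta_{\max}^2/2\}.$$

From (9), (10) and $q_k(d_k)\le q_k(\hat d_k)$ we still have $Q_k\ge-cG_kV_k$, so (7) holds. Also $Pred_k>0$, since $h_k=0$ gives $Pred_k=-q_k(d_k)>0$.

Put $\bar G_k=\max_{j\le k}G_j$. As in (19), the running maximum of the merit values grows by at most $e_k$ at iteration $k$. Hence

$$f_k\le\Phi_k+G_kH\le\Phi(x_0,\sigma_{-1})+\sigma_kH^2+G_kH\le c\bar G_k .$$

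Lemma 6 gives $\bar G_k^2\le c\bar G_k$. So $\{G_k\}$ and $\{B_k\}$ are bounded, and Theorems 1 and 2 apply. ∎

With a vanishing cap, (H4) can be replaced by finiteness of the optimal value. That condition cannot be dropped, as an unbounded linear program shows.

**Theorem 3.** Assume (H1)–(H3), let the cap be vanishing, and suppose that $f_*=\inf\{f(x):h(x)=0\}>-\infty$. Then

$$\lim_{k\to\infty}\|h_k\|=0,\qquad \liminf_{k\to\infty}\big(\|h_k\|+\|P_kg_k\|\big)=0 .$$

**Proof.** If $\{x_k\}$ is bounded, Lemma 7 applies. Suppose that it is unbounded. Then $\Delta_k\le D_k\to0$, and the path length

$$\ell_k=\sum_{j\in S,\ j<k}\|d_j\|$$

tends to infinity. For large $k\in S$, (6) gives

$$\|h_{k+1}\|\le\max\big\{\|h_k\|-\tfrac12\zeta s\Delta_k,\ \tfrac L2\Delta_k^2\big\}.$$

Since $\sum_{k\in S}\Delta_k=\infty$ and $\Delta_k\to0$, the sequence $\|h_k\|$ eventually falls below any positive level and stays there. Thus $h_k\to0$.

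By (H1), $\|g_k\|\le\|g_0\|+L\ell_k$. Hence $G_k=O(\ell_k)$, and $\sigma_k=O(\ell_k)$ by (7). As $h_k\to0$, it follows that $\sum_{j=1}^ke_j=o(\ell_k)$. The last assertion of Lemma 1, (H1) and $\|\lambda_k\|\le\|g_k\|/s$ give

$$\Phi_k\ge f_*-\frac2s\|g_k\|\|h_k\|-\frac L{2s^2}\|h_k\|^2 ,$$

and the right side is $o(\ell_k)$. Lemma 4 therefore yields

$$\sum_{j\in S,\ j<k}Pred_j=o(\ell_k). \tag{23}$$

Suppose that $\chi_k\ge\varepsilon>0$ for all large $k$. We split the accepted steps into two classes.

*Steps with $\alpha_j=1$.* For large $j$ we have $\Delta_j\le\varepsilon$, and Lemma 3 gives $\varepsilon\|d_j\|\le c_2Pred_j$. By (23), these steps contribute $o(\ell_k)$ to $\ell_k$.

*Steps with $\alpha_j<1$.* By (5), $\zeta s\|d_j\|\le\alpha_j\|h_j\|$. Taking norms in (4) and summing over all accepted steps gives

$$\sum_{j\in S,\ j<k}\alpha_j\|h_j\|\le\|h_0\|+\frac L2\sum_{j\in S,\ j<k}\|d_j\|^2=o(\ell_k),$$

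because $d_j\to0$. These steps also contribute $o(\ell_k)$.

We conclude that $\ell_k=o(\ell_k)$, which is impossible. ∎

**Theorem 4.** Fix the parameters of Algorithm 1. In each of the following settings there are a smooth problem with $n=2$ and $m=1$, a starting point, and a constant matrix $B_k$ such that (H1)–(H3) hold with $r=\infty$, every sub-problem is solved exactly, and $|h_k|\to\infty$.

(i) The cap is omitted, and the radius is doubled whenever $\rho_k\ge\mu_2$. The objective is a strongly convex quadratic, so (H4) holds.

(ii) The cap is constant and $\Delta_0=\Delta_{\max}$. The Jacobian is bounded, and $f+ah^2$ is bounded below for some $a>0$.

Thus Theorem 2 needs the cap, "every" cannot be replaced by "some" in (H4)(b), and Theorem 3 does not extend to constant caps in general.

**Proof.** Write $x=(y,z)$ and $\sigma=\sigma_{-1}$.

(i) Put $\nu=\zeta\Delta_0/3$ and

$$f=\frac\sigma2(y^2+z^2),\qquad h=y-\frac\nu{3\pi}\sin\frac{2\pi y}\nu,\qquad B_k=\mathrm{diag}(0,1).$$

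Then $\partial h/\partial y\in[1/3,5/3]$. Starting from $x_0=(\nu,0)$, we show that $x_k=(y_k,0)$ with $y_k=(-2)^k\nu$, and that $\Delta_k=2^k\Delta_0$.

At such a point,

$$h_k=y_k,\qquad A_k=(1/3,0)^T,\qquad \lambda_k=-3\sigma y_k,\qquad p_k=0 .$$

Also $\|v_k\|=3|y_k|=\zeta\Delta_k$. So $\alpha_k=1$, and the solution of (2) is $d_k=(-3y_k,0)$. We get $Q_k=0$, the penalty parameter is unchanged, and $Pred_k=\sigma y_k^2$.

Since $\Phi_k=-\frac32\sigma y_k^2$ and $\Phi(x_k+d_k,\sigma)=-6\sigma y_k^2$, we have $\rho_k\ge9/2$. The step is accepted and the radius doubles, which completes the induction. Because $\alpha_k=1$ throughout, the sub-problems are exactly those of [1].

(ii) For $\theta\in(0,\pi/2)$, put

$$\delta=\Delta_{\max}\big(\sqrt{1-\zeta^2}\sin\theta-\zeta\cos\theta\big),\qquad \nu=\Delta_{\max}\big(\zeta\sin\theta+\sqrt{1-\zeta^2}\cos\theta\big),$$

and $\xi=\zeta\Delta_{\max}/\cos\theta$. We take $\theta$ so close to $\pi/2$ that $\delta>0$. Let

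$$f=-\frac a2y^2,\qquad h=y-\frac{\nu\tan\theta}{2\pi}\sin\frac{2\pi z}\nu,\qquad B_k=0 .$$

Then $1\le\|A\|\le1/\cos\theta$. The function $f+ah^2$ is bounded below because $y-h$ is bounded.

Consider an iterate $(y,k\nu)$ with $y>\xi$, radius $\Delta_{\max}$ and penalty parameter $\sigma$. There

$$h=y,\qquad A=(1,-\tan\theta)^T,\qquad \lambda=ay\cos^2\theta .$$

The solution of (2) is

$$d=-\zeta\Delta_{\max}(\cos\theta,-\sin\theta)+\sqrt{1-\zeta^2}\,\Delta_{\max}(\sin\theta,\cos\theta)=(\delta,\nu).$$

It satisfies $A^Td=-\xi$, so $V=2y\xi-\xi^2$ and

$$Q=ay(\delta\sin^2\theta+\xi\cos^2\theta)+a\delta\xi\cos^2\theta>0 .$$

The penalty parameter is therefore unchanged. The merit function decreases by

$$(a/2-a\cos^2\theta-\sigma)(2y\delta+\delta^2).$$

The quotient of this decrease and $Pred$ is a lower bound for $\rho_k$. As $y\to\infty$, it tends to

$$\frac{\delta\big(a(1-2\cos^2\theta)-2\sigma\big)}{a(\delta\sin^2\theta+\zeta\Delta_{\max}\cos\theta)+2\sigma\xi}.$$

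This expression tends to $1$ if we let first $a\to\infty$ and then $\theta\to\pi/2$. We can thus choose $\theta$, then $a$, and then $y_0>\xi$ so that the quotient exceeds $\mu_2$ for all $y\ge y_0$.

Starting from $(y_0,0)$, every step is accepted and the radius stays at $\Delta_{\max}$. Hence $h_k=y_0+k\delta\to\infty$. ∎

## 4. Conclusions

Under Lipschitz first derivatives, uniformly full rank and bounded model Hessians, the capped non-monotone method needs no boundedness hypothesis on its iterates. With a constant cap and (H4), the bounds needed in the analysis follow from the algorithm itself, the whole residual sequence tends to zero, and residual $\varepsilon$ is reached within $O(\varepsilon^{-2})$ accepted steps. With a vanishing cap, a finite optimal value is enough for the lower limit to be zero.

We have not determined whether the full limit holds in Theorem 3, or whether (H4)(a) can be weakened when the Jacobian is unbounded.

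## References

[1] X. Wu, Q. Zhou. A new non-monotone trust region technique for equality constrained optimization.

[2] A. Vardi. A trust region algorithm for equality constrained minimization: convergence properties and implementation. SIAM J. Numer. Anal. 22 (1985) 575–591.

[3] R.H. Byrd, R.B. Schnabel, G.A. Shultz. A trust region algorithm for nonlinearly constrained optimization. SIAM J. Numer. Anal. 24 (1987) 1152–1170.

[4] M. El-Alem. A global convergence theory for the Celis-Dennis-Tapia trust-region algorithm for constrained optimization. SIAM J. Numer. Anal. 28 (1991) 266–290.

[5] M.J.D. Powell, Y. Yuan. A trust region algorithm for equality constrained optimization. Math. Program. 49 (1991) 189–211.

[6] J.E. Dennis, M. El-Alem, M.C. Maciel. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. SIAM J. Optim. 7 (1997) 177–207.

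[7] L. Grippo, F. Lampariello, S. Lucidi. A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23 (1986) 707–716.

[8] X. Ke, J. Han. A nonmonotone trust region algorithm for equality constrained optimization. Science in China 38 (1995) 683–695.

[9] M. Ulbrich, S. Ulbrich. Non-monotone trust region methods for nonlinear equality constrained optimization without a penalty function. Math. Program. 95 (2003) 103–135.

[10] Z.S. Yu, C.X. He, Y. Tian. Global and local convergence of a nonmonotone trust region algorithm for equality constrained optimization. Appl. Math. Model. 34 (2010) 1194–1202.

[11] M. Ahookhosh, K. Amini. An efficient nonmonotone trust-region method for unconstrained optimization. Numer. Algorithms 59 (2012) 523–540.

[12] F.E. Curtis, M.J. O'Neill, D.P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. Math. Program. 205 (2024) 431–483.

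[13] Y. Fang, S. Na, M.W. Mahoney, M. Kolar. Fully stochastic trust-region sequential quadratic programming for equality-constrained optimization problems. arXiv:2211.15943.

[14] M.V. Solodov. Global convergence of an SQP method without boundedness assumptions on any of the iterative sequences. Math. Program. 118 (2009) 1–12.

[15] F. Goyens, A. Eftekhari, N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. J. Optim. Theory Appl. 201 (2024) 1198–1228.

[16] R.H. Byrd, J.C. Gilbert, J. Nocedal. A trust region method based on interior point techniques for nonlinear programming. Math. Program. 89 (2000) 149–185.

[17] A.R. Conn, N.I.M. Gould, Ph.L. Toint. Trust-Region Methods. SIAM, Philadelphia, 2000.
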